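\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tm}{\theta_{\min}}
\newcommand{\sm}{\sigma_{\min}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\vol}{vol}

\title{Distribution estimation via Flow Matching\\ with sharp guarantees in sample size and dimension}
\author{Claude}
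\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.85\textwidth}
The known nonparametric rates for Flow Matching treat the dimension $d$ as fixed and become informative only when the sample size $n$ is exponential in $d$. For bounded, $\beta$-smooth perturbations of the Gaussian, we determine the minimax Wasserstein risk for all $n\ge2$ and $d\ge3$, up to constants that depend on neither. The risk is of order $\min\{1,\sqrt{\log(ed/\log n)/\log n}\}$ if $\log n\le d$, and of order $d^{-1/2}n^{-(\beta+1)/(2\beta+d)}$ otherwise. It is attained by least squares Flow Matching over a linear class of ReLU networks with four hidden layers, followed by clipping. No Lipschitz constraint is placed on the learned field and no logarithmic factor is lost. In particular, $d^{O(1/\epsilon^2)}$ observations suffice for Wasserstein error $\epsilon$, and the order of this exponent is optimal. The same estimator is minimax optimal in the Hellinger and total variation distances.
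\end{minipage}
\end{center}

\section{Introduction}

A generative model turns draws of a simple latent variable $Z$ into draws that resemble a sample from an unknown distribution $\PP^*$ on $\R^d$. In Flow Matching \cite{lipman,albergo,liu} this is done by the time-one flow of an ODE
\begin{equation}\label{eq:ode}
\frac{\mathrm d}{\mathrm dt}\psi_t(x)=v_t(\psi_t(x)),\qquad \psi_0(x)=x,
\end{equation}
whose vector field is fitted by least squares to the velocity of an interpolation between noise and data. We ask how close the generated distribution is to $\PP^*$, as a function of the sample size $n$ and of the dimension $d$.

Kunkel \cite{kunkel} considered densities
\begin{equation}\label{eq:kunkelclass}
p^*(x)\propto\exp\Big(-\frac{|x|^2}{2}-a(x)\Big),\qquad \|a\|_{C^\beta}\le L,
\end{equation}
with $\beta=2$. The main theorem of that paper bounds the Wasserstein-$1$ error of Flow Matching with ReLU networks by $\operatorname{polylog}(n)\,n^{-2/(d+9+\eta)}$ for any $\eta>0$ and large $n$. The optimal exponent in fixed dimension $d\geq3$ is $(\beta+1)/(2\beta+d)$. It is attained, up to logarithms, by score-based models \cite{sal}. For Flow Matching in the Wasserstein-$2$ distance, it was obtained by Gonz\'alez-Sanz et al.\ for H\"older perturbations of the Gaussian (see \cite[Table 1 and Section 1.2]{gaojiao}) and by Gao and Jiao \cite{gaojiao} on the cube.

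These results have three features in common. They lose logarithmic factors. They need a Lipschitz or one-sided Lipschitz bound on the learned field, so that Gr\"onwall's lemma applies. Finally, their constants depend on $d$. The last point is the most serious one: $n^{-(\beta+1)/(2\beta+d)}$ is of order one unless $n$ is exponential in $d$, so a bound of this form says nothing about smaller samples.

This work removes all three restrictions. On a class that contains \eqref{eq:kunkelclass}, we show that Flow Matching has Wasserstein-$2$ risk at most $C(\beta,L)\,\varepsilon_{n,d}$ for all $n\ge2$ and $d\ge3$, where
\begin{equation}\label{eq:rate}
\varepsilon_{n,d}:=
\begin{cases}
\displaystyle\min\Big\{1,\sqrt{\frac{\log(ed/\log n)}{\log n}}\Big\}, & \log n\le d,\\[3mm]
d^{-1/2}\,n^{-\frac{\beta+1}{2\beta+d}}, & \log n>d.
\end{cases}
\end{equation}
We also show that no estimator does better on this class, for any pair $(n,d)$, even in the Wasserstein-$1$ distance. The second line of \eqref{eq:rate} is the classical rate, free of logarithms and with the correct power of $d$ in front. The first line shows that a fixed accuracy is reached with a number of observations that is polynomial in $d$, although no low-dimensional structure is assumed. To our knowledge, this is the first analysis of Flow Matching on a nonparametric class that is sharp in $n$ and $d$ simultaneously.

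The upper bound has two main ingredients. The first is a stability estimate for \eqref{eq:ode} in which neither a Lipschitz constant nor a dimensional constant appears. The second is a family of approximation spaces whose size is right in both regimes of \eqref{eq:rate}. The lower bound uses two random constructions, one for each regime.

\paragraph{Further related work}
Other rates for Flow Matching in fixed dimension are given in \cite{fukumizu,kunkeltrabs,gao}, and the minimax Wasserstein rate on the cube is due to \cite{nwb}. The idea of adapting the resolution of the estimator to the noise level comes from \cite{oko} and was refined in \cite{sal}. McDonald \cite{mcdonald} studies minimax density estimation in growing dimension with kernel estimators. Cole and Lu \cite{colelu} obtain dimension-free exponents for diffusion models when the perturbation of the Gaussian is a network of low complexity.

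Approximation by Hermite polynomials of low degree is a standard tool in learning theory \cite{kos}. It was combined with diffusion models to learn Gaussian mixtures in \cite{gkl,cks}. The preprint \cite{easier} compares the growth in $d$ of the cost of learning a distribution and of learning its score, for targets with Lipschitz score, and also uses polynomial regression. Bounds on the Kullback--Leibler and total variation errors of a flow that involve the divergence of the velocity error appear in \cite{abv,hhl}. Our Hellinger bound is of this type, and a stopping argument turns it into a Wasserstein bound. Our treatment of least squares through the Christoffel function and a matrix Chernoff bound follows \cite{cdl}. ReLU approximations of Hermite polynomials were constructed in \cite{schwabzech}; we need a version with constant depth and control of the gradient.

\paragraph{Outline}
Section~\ref{sec:objective} states the assumptions and defines the estimator. Section~\ref{sec:stability} contains the regularity of the true field and the stability estimate. In Section~\ref{sec:rate} we give an oracle inequality, the rate of convergence (Theorem~\ref{thm:main}) and the lower bound (Theorem~\ref{thm:lower}). Section~\ref{sec:limits} discusses what remains open. The proofs are in Section~\ref{sec:proofs}, and two helper results are proved in Appendix~\ref{sec:appendix}.

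\subsection{Some notations}

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $\beta$, $L$ and the orders of the derivatives involved. \emph{Constants never depend on $n$ or $d$.} For a vector, matrix or tensor, $|\cdot|$ is the Euclidean norm of the array of its entries. The tensor of all spatial partial derivatives of order $m$ is $D^mg$. We put $\|g\|_\infty=\sup|g|$ and, as in \cite{kunkel}, $\|a\|_{C^\beta}=\max_{|\alpha|\le\beta}\|\partial^\alpha a\|_\infty$. For a multi-index, $|\alpha|=\sum_i\alpha_i$.

The standard Gaussian measure is $\gamma$, its density is $\varphi$, and $Z\sim\gamma$ is independent of everything else. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and $\|\cdot\|=\|\cdot\|_\gamma$. We identify measures with their densities. The Wasserstein distances are $\W_1\le\W_2$, and the total variation and Hellinger distances are $\operatorname{TV}\le\Hel$, where $\Hel(p,q)^2=\int(\sqrt p-\sqrt q)^2$.

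Let $H_\alpha(x)=\prod_iH_{\alpha_i}(x_i)$ be the Hermite polynomials, orthonormal in $L^2(\gamma)$. If $g=\sum_\alpha g_\alpha H_\alpha$, then
\begin{equation}\label{eq:parseval}
\|D^mg\|^2=\sum_\alpha|\alpha|(|\alpha|-1)\cdots(|\alpha|-m+1)\,|g_\alpha|^2 .
\end{equation}
If $G(x)=\E g(x+\tau Z)$ for a bounded, possibly tensor-valued $g$, then $\partial^\alpha G(x)=\tau^{-|\alpha|}\sqrt{\alpha!}\,\E[H_\alpha(Z)g(x+\tau Z)]$. Bessel's inequality therefore gives
\begin{equation}\label{eq:smoothing}
\|D^mG\|_\infty\le\sqrt{m!}\,\tau^{-m}\|g\|_\infty .
\end{equation}
Since $|A\otimes B|=|A||B|$, the Fa\`a di Bruno formula yields, for scalar functions $\phi$ and $F$,
\begin{equation}\label{eq:faa}
|D^m(\phi\circ F)|\le\sum_{\mathcal B}|\phi^{(\#\mathcal B)}(F)|\prod_{B\in\mathcal B}|D^{\#B}F|,
\end{equation}
where $\mathcal B$ runs through the partitions of $\{1,\dots,m\}$.

\section{The Flow Matching objective and the estimator}\label{sec:objective}

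Let $X_1^*,\dots,X_n^*$ be independent observations from a distribution $\PP^*$ with density $p^*$.

\begin{assumption}\label{ass:class}
Fix an integer $\beta\ge1$ and $L>0$. We assume $\PP^*\in\mathcal P_d$, meaning that $p^*(x)\propto\exp(-|x|^2/2-a(x))$ for some $a\in C^\beta(\R^d)$ with
\[
\|D^ma\|_\infty\le L\,d^{m/2},\qquad m=0,\dots,\beta .
\]
\end{assumption}

This bounds the root mean square of the $d^m$ partial derivatives of order $m$ by $L$. Condition \eqref{eq:kunkelclass} bounds each of them by $L$, so it defines a subclass, which we call $\mathcal P_d^\circ$.

\begin{assumption}\label{ass:path}
The conditional path is $p_t(\cdot|y)=\mathcal N(ty,\sigma_t^2I_d)$, where $\sigma\in C^2([0,1])$ is convex and non-increasing, $\sigma_0=1$ and $\sigma_1=\sm:=1/(nd)$.
\end{assumption}

Both the schedule $\sigma_t=\sm^t$ of \cite{kunkel} and the linear schedule of \cite{lipman} are covered. The conditional vector field is $v_t(x|y)=\frac{\sigma_t'}{\sigma_t}(x-ty)+y$, and the empirical objective is the usual one,
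\begin{equation}\label{eq:loss}
\mathcal L_n(\tilde v)=\frac1n\sum_{i=1}^n\E_{t\sim\mathcal U[0,1],\,X_t\sim p_t(\cdot|X_i^*)}\big[|\tilde v_t(X_t)-v_t(X_t|X_i^*)|^2\big].
\end{equation}

It is convenient to use polar coordinates $(t,\sigma_t)=\rho_t(\cos\theta_t,\sin\theta_t)$. Then $\rho_t^2\theta_t'=-w$, where $w=\sigma_t-t\sigma_t'$. By convexity $w$ is monotone, with values in $[\sm,1]$. So the angle decreases strictly from $\pi/2$ to $\tm=\arctan\sm$, and we may regard $w$ as a function of $\theta$. For $Y\sim\PP^*$ put
\[
U_\theta=Y\cos\theta+Z\sin\theta,\qquad V_\theta=-Y\sin\theta+Z\cos\theta,\qquad b_\theta(u)=\E[V_\theta\mid U_\theta=u].
\]
This is the trigonometric interpolation of \cite{albergo}. Since $V_\theta=\partial_\theta U_\theta$, the density $q_\theta$ of $U_\theta$ solves
\begin{equation}\label{eq:continuity}
\partial_\theta q_\theta+\dv(q_\theta b_\theta)=0,\qquad q_{\pi/2}=\varphi .
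\end{equation}
To a function $g=g_\theta(u)$ with values in $\R^d$ we associate the vector field
\begin{equation}\label{eq:precond}
v^g_t(x)=\frac{\rho_t'}{\rho_t}\,x+\rho_t\theta_t'\,g_{\theta_t}(x/\rho_t).
\end{equation}
Such a rescaling with a skip connection is common in practice \cite{karras}. The true marginal field is $v^b$. The flow of $v^g$ is $\rho_tT_{\theta_t}$, where $\partial_\theta T_\theta=g_\theta(T_\theta)$ and $T_{\pi/2}=\mathrm{id}$. Let $U^i_\theta,V^i_\theta$ be defined like $U_\theta,V_\theta$, with $X_i^*$ in place of $Y$. Differentiating $tX_i^*+\sigma_tZ=\rho_tU^i_{\theta_t}$ and substituting $\theta=\theta_t$, we find
\begin{equation}\label{eq:losstheta}
\mathcal L_n(v^g)=\frac1n\sum_{i=1}^n\int_{\tm}^{\pi/2}\E_Z\big[|g_\theta(U_\theta^i)-V_\theta^i|^2\big]\,w(\theta)\dd\theta .
\end{equation}

Let $\clip$ be the projection of $\R^d$ onto the ball of radius $2e^L$ around the origin. For Lipschitz $g$, let $\PP^g$ be the law of $\psi_1(Z)$, where $\psi$ solves \eqref{eq:ode} with the field $v^{\clip\circ g}$. Given a class $\mathcal G$ of networks, our estimator is
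\begin{equation}\label{eq:estimator}
\hat\PP=\PP^{\hat g},\qquad \hat g\in\operatorname*{argmin}_{g\in\mathcal G}\mathcal L_n(v^g).
\end{equation}
Any measurable choice of the minimizer is allowed.

\section{Regularity of the vector field and stability of the flow}\label{sec:stability}

We first bound the true field. Write $\omega_\theta=\min(1,\theta\sqrt d)$.

\begin{lemma}\label{lem:regularity}
Grant Assumption~\ref{ass:class} and let $\theta,\theta'\in(0,\pi/2]$.
\begin{enumerate}
\item[(i)] The density of $(U_\theta,V_\theta)$ with respect to $\gamma\otimes\gamma$ lies in $[e^{-2L},e^{2L}]$, and so does $q_\theta/\varphi$. Moreover $\|b_\theta\|_\infty\le e^L$.
\item[(ii)] $\|D^mb_\theta\|_\infty\lesssim\theta^{-m}\omega_\theta^{\min(m+1,\beta)}$ for every $m\ge0$, and $\|\nabla\log(q_\theta/\varphi)\|_\infty\lesssim\omega_\theta/\theta$.
\item[(iii)] $\|b_\theta-b_{\theta'}\|\lesssim d\,|\theta-\theta'|$.
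\end{enumerate}
\end{lemma}

Part (ii) bounds the time integral of the Lipschitz constant of $b$ by a multiple of $\log d$. Gr\"onwall's lemma would turn this into a power of $d$, which we cannot afford. The next theorem uses the bound on the \emph{size} of the field instead. Mass that goes astray at angle $\theta$ can travel only a distance of order $\theta$ afterwards, however large the Lipschitz constant is.

\begin{theorem}\label{thm:stability}
Grant Assumptions~\ref{ass:class} and~\ref{ass:path}. For every Lipschitz function $g\colon[\tm,\pi/2]\times\R^d\to\R^d$ we have $\W_2(\PP^g,\PP^*)\lesssim1$ and
\begin{align}
\W_2(\PP^g,\PP^*)&\lesssim\sm\sqrt d+\int_{\tm}^{\pi/2}\Big(\|g_\theta-b_\theta\|+\theta\,\|D(g_\theta-b_\theta)\|\Big)\dd\theta,\label{eq:stabW}\\
\Hel(\PP^g,\PP^*)&\lesssim\sm\sqrt d+\int_{\tm}^{\pi/2}\Big(\frac{\omega_\theta}{\theta}\|g_\theta-b_\theta\|+\|D(g_\theta-b_\theta)\|\Big)\dd\theta.\label{eq:stabH}
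\end{align}
The constants do not depend on the Lipschitz constant of $g$.
\end{theorem}

The objective \eqref{eq:losstheta} does not see derivatives. Our networks will satisfy an inverse inequality, so that the error of the Jacobian is controlled by the regression error.

\section{Rate of convergence}\label{sec:rate}

There are $\binom{d+k}{d}$ Hermite polynomials of degree at most $k$. This is the right number of features at resolution $k^{-1/2}$ when $k\le d$. When $k\gg d$ it is about the square of the right number, because polynomials also resolve regions that carry almost no Gaussian mass. The following result removes the surplus at the cost of a dimension-free factor in accuracy.

\begin{proposition}\label{prop:width}
For every integer $r\ge1$ there is a constant $C_1=C_1(r)\geq4$ such that the following holds for all $d\ge1$ and $k\ge r$. There is a linear space $E_k$ of polynomials on $\R^d$ of degree at most $k$ with
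\[
\dim E_k\le N_k:=\min\Big\{\binom{d+k}{d},\ \Big(C_1\max\big(1,\sqrt{k/d}\big)\Big)^d\Big\}
\]
and the following property. If $1\le m\le r$ and $g\in C^m(\R^d;\R^d)$ has bounded derivatives up to order $m$, then some $g^\circ\in(E_k)^d$ satisfies
\[
\|g-g^\circ\|+k^{-1/2}\|D(g-g^\circ)\|\le C_1k^{-m/2}\|D^mg\|_\infty .
\]
\end{proposition}

A ReLU network is an alternating composition of affine maps and of the coordinatewise map $y\mapsto y_+=\max(y,0)$. A \emph{linear network class of size $S$} is a linear space of ReLU networks $\R\times\R^d\to\R^d$ that share the same four hidden layers and have at most $S$ nonzero parameters each. Over such a class, \eqref{eq:estimator} is an unconstrained linear least squares problem.

Suppose that $2\le d\le n$. Divide $[\tm,\pi/2]$ into at most $2n^7$ intervals $I$ of length at most $n^{-7}$, on each of which $w$ varies by a factor of at most $2$. This is possible because $w$ is monotone with values in $[n^{-2},1]$. Let $\theta_I$ be the left endpoint of $I$. Since $\tm\ge1/(2n^2)$, we have $\theta\le2\theta_I$ on $I$. Let $\nu_I$ be the probability measure on $I$ with density proportional to $w$, and write $\|\cdot\|_I=\|\cdot\|_{\nu_I\otimes\gamma}$.

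\begin{theorem}\label{thm:oracle}
Grant Assumptions~\ref{ass:class} and~\ref{ass:path}. Let $2\le d\le n$ and $k\ge r\ge\beta$ with $\binom{d+k}{d}\le n^2$. For each interval $I$ there is a linear network class $\mathcal G_I$, independent of $\PP^*$ and of the data, whose elements vanish for $\theta\notin I$ and whose size is at most $n^{C}$ for an absolute constant $C$. There is an event $\Omega_I$ of probability at least $1-n^{-10}$ such that the minimizer $\hat g$ of \eqref{eq:losstheta} over $\mathcal G_I$ satisfies
\begin{equation}\label{eq:oracle}
\E\Big[\one_{\Omega_I}\Big(\|\hat g-b\|_I^2+\frac1k\|D(\hat g-b)\|_I^2\Big)\Big]^{1/2}
\lesssim\min_{m\in\{\beta,r\}}\frac{\omega_{\theta_I}^\beta}{(\theta_I\sqrt k)^m}+\sqrt{\frac{N_k}{n}}\Big(\sqrt d+\omega_{\theta_I}\sqrt{\log n}\Big).
\end{equation}
\end{theorem}

Choosing $k$ as a function of $\theta_I$ leads to our main result.

\begin{theorem}\label{thm:main}
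Let $n\ge2$ and $d\ge3$, and grant Assumption~\ref{ass:path}. There is a linear network class $\mathcal G$, determined by $n,d,\beta,L$ and $\sigma$, such that the estimator \eqref{eq:estimator} satisfies
\[
\sup_{\PP^*\in\mathcal P_d}\E\big[\W_2(\hat\PP,\PP^*)^2\big]^{1/2}\le C_*\,\varepsilon_{n,d},
\qquad
\sup_{\PP^*\in\mathcal P_d}\E\big[\Hel(\hat\PP,\PP^*)^2\big]^{1/2}\le C_*\,n^{-\frac{\beta}{2\beta+d}} .
\]
Here $\varepsilon_{n,d}$ is given by \eqref{eq:rate} and $C_*$ depends only on $\beta$ and $L$. The size of $\mathcal G$ is at most $n^C$ for an absolute constant $C$.
\end{theorem}

A bound that holds with probability $1-1/n$, as in \cite{kunkel}, follows by the median device of Nemirovski and Yudin, in the form given in \cite{hsusabato}.

\begin{corollary}\label{cor:highprob}
Let $J=\lceil8\log n\rceil$ and suppose that $n'=\lfloor n/J\rfloor\ge2$. Compute the estimator of Theorem~\ref{thm:main} on $J$ disjoint subsamples of size $n'$. Among the $J$ results, select one that is the center of a smallest $\W_2$-ball containing more than half of them. With probability at least $1-1/n$, its $\W_2$-distance to $\PP^*\in\mathcal P_d$ is at most $6C_*\varepsilon_{n',d}$.
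\end{corollary}

Neither bound in Theorem~\ref{thm:main} can be improved by more than a constant factor.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $d\ge3$. Every estimator $\tilde\PP$ based on $n$ observations satisfies
\[
\sup_{\PP^*\in\mathcal P_d}\E\,\W_1(\tilde\PP,\PP^*)\gtrsim\varepsilon_{n,d},
\qquad
\sup_{\PP^*\in\mathcal P_d^\circ}\E\operatorname{TV}(\tilde\PP,\PP^*)\gtrsim n^{-\frac{\beta}{2\beta+d}} .
\]
The first bound also holds on the smaller class $\mathcal P_d^\circ$ if $\log n\le d^{1/3}$ or $\log n\ge d$. In the remaining range it holds on $\mathcal P_d^\circ$ with $(\log n)^{-1/2}$ in place of $\varepsilon_{n,d}$.
\end{theorem}

For the class and the form of the schedule in \cite{kunkel}, that is for $\beta=2$, Theorem~\ref{thm:main} replaces
\[
C(d,L,\eta)\operatorname{polylog}(n)\,n^{-\frac{2}{d+9+\eta}}\ \text{ in }\W_1
\qquad\text{by}\qquad
C(L)\,d^{-1/2}\,n^{-\frac{3}{d+4}}\ \text{ in }\W_2
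\]
as soon as $n>e^d$. It also gives the total variation bound suggested in the outlook of \cite{kunkel}. Compared with \cite{sal} and with the result of Gonz\'alez-Sanz et al., it removes the logarithms and the Lipschitz constraint on $\mathcal P_d$ and identifies the dependence on $d$. On the other hand, those results allow non-integer smoothness, and \cite{sal} also covers non-Gaussian reference measures.

The main gain is for $n\le e^d$. From \eqref{eq:rate} we get $\varepsilon_{n,d}^2\le\log(4d)/\log n$ in both regimes. Hence $n\ge d^{C/\epsilon^2}$ observations give $\W_2$-risk at most $\epsilon\in(0,1)$ in every dimension $d\geq 3$. Conversely, Theorem~\ref{thm:lower} shows that for each small $\epsilon$ and all large $d$, every estimator needs $d^{c/\epsilon^2}$ observations, even on $\mathcal P_d^\circ$. Here $c,C>0$ depend only on $\beta$ and $L$. In total variation, by contrast, exponentially many observations are necessary. Whether this model suffers from the curse of dimensionality thus depends on the metric.

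\section{Limitations and outlook}\label{sec:limits}

Our estimator trains only the output layer. The hidden layers are fixed in advance, and we make no claim about the cost of constructing them. The networks have constant depth and polynomial size, but the exponent is large and they are much wider than those in \cite{kunkel}. The rescaling \eqref{eq:precond} and the radial clipping are applied outside the network. It would be interesting to know whether fully trained networks attain \eqref{eq:rate}.

As in \cite{kunkel}, the expectation in \eqref{eq:loss} and the ODE are evaluated exactly. The parameters $\beta$ and $L$ are assumed known. Our constants grow exponentially in $L$, so the dimension-free bound on $a$ itself is essential. For $d=2$ the proof gives only the nearly parametric rate in Remark~\ref{rem:dtwo}. Finally, the rate is sharp on $\mathcal P_d$ for all $(n,d)$, but on the subclass $\mathcal P_d^\circ$ a gap of a factor $\sqrt{\log(ed/\log n)}$ remains when $d^{1/3}<\log n<d$.

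\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:stability}}

\begin{proof}[Proof of Lemma~\ref{lem:regularity}]
Let $f=p^*/\varphi$. Then $e^{-2L}\le f\le e^{2L}$ and $\sup f\le e^{2L}\inf f$. By \eqref{eq:faa}, $\|D^jf\|_\infty\lesssim d^{j/2}$ for $j\le\beta$. By rotation invariance, $(U_\theta,V_\theta)$ has density $f(u\cos\theta-v\sin\theta)$ with respect to $\gamma\otimes\gamma$. Put $\tau=\sin\theta\in[2\theta/\pi,\theta]$ and $F(x)=\E f(x-\tau Z)$. Gaussian integration by parts gives
\begin{equation}\label{eq:bformula}
\frac{q_\theta(u)}{\varphi(u)}=F(u\cos\theta),\qquad
b_\theta(u)=\frac{\E[Zf(u\cos\theta-\tau Z)]}{F(u\cos\theta)}=-\tau\,(\nabla\log F)(u\cos\theta).
\end{equation}
By Bessel's inequality, $|\E[Zf(x-\tau Z)]|^2\le\E f(x-\tau Z)^2\le e^{2L}F(x)^2$. This proves (i).

Apply \eqref{eq:smoothing} to $f$ and to $D^{\min(m,\beta)}f$. This yields $\tau^m\|D^mF\|_\infty\lesssim\omega_\theta^{\min(m,\beta)}$ for $m\ge1$. Every partition $\mathcal B$ of $\{1,\dots,m\}$ satisfies $\sum_{B\in\mathcal B}\min(\#B,\beta)\ge\min(m,\beta)$. Hence, by \eqref{eq:faa}, the same bound holds for $\log F$, and (ii) follows from \eqref{eq:bformula}.

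For (iii), recall that $\|\nabla f\|_\infty\lesssim\sqrt d$. By Bessel's inequality, replacing $\theta$ by $\theta'$ changes the numerator and the denominator of $b_\theta(u)$ in \eqref{eq:bformula} by at most a constant times $\sqrt d\,(|u|+\sqrt d)\,|\theta-\theta'|$. The numerator is bounded and the denominator is bounded below. Taking the norm in $L^2(\gamma)$ proves (iii).
\end{proof}

For the next proof we need an inequality of Peyre \cite[Theorem 1]{peyre}. Let $\mu$ and $q$ be probability measures with finite second moments, $q$ absolutely continuous. If $|\int\phi\dd(\mu-q)|\le K\|\nabla\phi\|_q$ for all smooth $\phi$ with bounded gradient, then $\W_2(\mu,q)\le2K$.

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Integrals in $\theta$ without limits are over $[\tm,\pi/2]$. Let $B=2e^L$. Until the last step we assume that $|g|\le B$ and that $Dg$ exists and is continuous. Let $T_\theta$ be the flow of $g$ with $T_{\pi/2}=\mathrm{id}$, and let $\hat q_\theta$ be the density of $\hat U_\theta=T_\theta(Z)$. Put
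\[
\zeta_\theta=g_\theta-b_\theta,\qquad \Delta_\theta=\frac{\dv(q_\theta\zeta_\theta)}{q_\theta},\qquad
S(\theta)=\frac12\int_\theta^{\pi/2}\|\Delta_{\theta'}\|_{q_{\theta'}}\dd\theta' .
\]
Two Gaussian integrations by parts give the classical identity
\[
\|\dv\zeta_\theta-\langle u,\zeta_\theta\rangle\|^2=\|\zeta_\theta\|^2+\int\operatorname{tr}\big((D\zeta_\theta)^2\big)\dd\gamma\le\|\zeta_\theta\|^2+\|D\zeta_\theta\|^2 .
\]
We have $\Delta_\theta=\dv\zeta_\theta-\langle u,\zeta_\theta\rangle+\langle\zeta_\theta,\nabla\log(q_\theta/\varphi)\rangle$ and $\omega_\theta/\theta\ge2/\pi$. So Lemma~\ref{lem:regularity} implies
\begin{equation}\label{eq:Delta}
\|\Delta_\theta\|_{q_\theta}\lesssim\frac{\omega_\theta}{\theta}\|\zeta_\theta\|+\|D\zeta_\theta\| .
\end{equation}

\smallskip\noindent\underline{The density ratio along trajectories:}
Let $R_\theta=(q_\theta/\hat q_\theta)^{1/2}(\hat U_\theta)$. Then $R_{\pi/2}=1$ and $\E[R_\theta^2\phi(\hat U_\theta)]=\int\phi\,q_\theta$ for every $\phi\geq0$. Liouville's formula gives $\frac{\mathrm d}{\mathrm d\theta}\log\hat q_\theta(\hat U_\theta)=-\dv g_\theta(\hat U_\theta)$. Together with \eqref{eq:continuity}, this shows
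\[
\frac{\mathrm d}{\mathrm d\theta}\log R_\theta^2=\frac{\partial_\theta q_\theta+\dv(q_\theta g_\theta)}{q_\theta}(\hat U_\theta)=\Delta_\theta(\hat U_\theta).
\]
Hence $\E[(\partial_\theta R_\theta)^2]=\frac14\|\Delta_\theta\|^2_{q_\theta}$. By Minkowski's inequality, $R_\theta^*=\sup_{\theta'\ge\theta}|R_{\theta'}-1|$ satisfies
\begin{equation}\label{eq:maximal}
\E[(R_\theta^*)^2]^{1/2}\le S(\theta).
\end{equation}
In particular,
\begin{equation}\label{eq:hellinger}
\Hel(\hat q_{\tm},q_{\tm})=\E[(R_{\tm}-1)^2]^{1/2}\le S(\tm).
\end{equation}

\smallskip\noindent\underline{Stopping:}
Let $\vartheta$ be the largest $\theta\in[\tm,\pi/2]$ with $R_\theta\le1/2$, and let $\vartheta=\tm$ if there is none. Let $\mu$ be the law of $\hat U_\vartheta$. By \eqref{eq:maximal}, $\PP(\vartheta>\theta)\le4S(\theta)^2$. Trajectories have speed at most $B$, and $S$ is non-increasing. Therefore
\begin{equation}\label{eq:stopped}
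\W_2(\hat q_{\tm},\mu)^2\le B^2\,\E(\vartheta-\tm)^2\le8B^2\int(\theta-\tm)S(\theta)^2\dd\theta\le8B^2\Big(\int S(\theta)\dd\theta\Big)^2 .
\end{equation}
Next let $\phi$ be smooth with bounded gradient. The stopped trajectories and the solution of \eqref{eq:continuity} both start from $\gamma$, so
\[
\int\phi\dd(q_{\tm}-\mu)=\int\E\Big\langle\nabla\phi(\hat U_\theta),\,\big(\one_{\{\theta>\vartheta\}}-R_\theta^2\big)g_\theta(\hat U_\theta)+R_\theta^2\,\zeta_\theta(\hat U_\theta)\Big\rangle\dd\theta .
\]
For $\theta>\tm$ we claim that $|\one_{\{\theta>\vartheta\}}-R_\theta^2|\le3R_\theta R_\theta^*$. If $\theta>\vartheta$, then $R_\theta>1/2$, so $|1-R_\theta^2|\le3R_\theta|1-R_\theta|$. If $\theta\le\vartheta$, then $R^*_\theta\ge1/2$, so $R_\theta\le1+R_\theta^*\le3R_\theta^*$. This proves the claim. By the Cauchy--Schwarz inequality and \eqref{eq:maximal},
\[
\Big|\int\phi\dd(q_{\tm}-\mu)\Big|\le\int\|\nabla\phi\|_{q_\theta}\big(3BS(\theta)+\|\zeta_\theta\|_{q_\theta}\big)\dd\theta .
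\]
All $q_\theta$ are comparable to $\varphi$ by Lemma~\ref{lem:regularity}(i). Peyre's inequality, \eqref{eq:stopped} and Fubini's theorem now give
\begin{equation}\label{eq:w2core}
\W_2(\hat q_{\tm},q_{\tm})\lesssim\int\big(\|\zeta_\theta\|+S(\theta)\big)\dd\theta\le\int\big(\|\zeta_\theta\|+\theta\|\Delta_\theta\|_{q_\theta}\big)\dd\theta .
\end{equation}

\smallskip\noindent\underline{The remaining noise:}
Multiplication by $\rho_1\le\sqrt2$ maps $\hat q_{\tm}$ to $\PP^g$, and it maps $q_{\tm}$ to the law $p_1$ of $Y+\sm Z$. Clearly $\W_2(p_1,p^*)\le\sm\sqrt d$. By convexity of $\Hel^2$,
\[
\Hel(p_1,p^*)^2\le\E\,\Hel\big(p^*(\cdot-\sm Z),p^*\big)^2\le\sm^2\int|\nabla\sqrt{p^*}|^2=\frac{\sm^2}{4}\,\E|Y+\nabla a(Y)|^2\lesssim\sm^2d .
\]
Combined with \eqref{eq:Delta}, \eqref{eq:hellinger} and \eqref{eq:w2core}, this proves \eqref{eq:stabW} and \eqref{eq:stabH} under the extra assumptions.

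\smallskip\noindent\underline{General $g$:}
If $g$ is Lipschitz and $|g|\le B$, mollify it in $u$. The mollified fields converge uniformly and have a common Lipschitz constant, so their flows converge uniformly. Their Jacobians converge boundedly almost everywhere. Since $\W_2$ and $\Hel$ are lower semicontinuous under weak convergence, both bounds pass to the limit.

For arbitrary Lipschitz $g$, apply this to $\bar g=\clip\circ g$. As $|b|\le e^L$, we have $|\bar g-b|\le|g-b|$. On the open set $\{|g|<B\}$ the Jacobians of $\bar g$ and $g$ agree. Outside it, $|g-b|\ge1$ and $|D\bar g|\le|Dg|$ almost everywhere. Hence
\[
|D(\bar g_\theta-b_\theta)|\le|D(g_\theta-b_\theta)|+2\|Db_\theta\|_\infty|g_\theta-b_\theta| .
\]
Since $\|Db_\theta\|_\infty\lesssim\omega_\theta/\theta$, the bounds \eqref{eq:stabW} and \eqref{eq:stabH} hold for $g$. Finally, \eqref{eq:stabW} with $g=0$ gives $\W_2(\PP^0,\PP^*)\lesssim1$, and $\W_2(\PP^g,\PP^0)\le\rho_1B\pi/2$ because $|\bar g|\le B$.
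\end{proof}

\subsection{Proofs of Section~\ref{sec:rate}}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
It suffices to construct a space for one fixed $m\le r$, since we can then add the $r$ spaces and enlarge $C_1$. Let $\Pi_k$ be the orthogonal projection of $L^2(\gamma)$ onto the polynomials of degree at most $k$. For $j\ge m$ we have $j(j-1)\cdots(j-m+1)\ge(j/m)^m$. So \eqref{eq:parseval} gives
\begin{equation}\label{eq:hermite}
\|g-\Pi_kg\|^2+\frac1k\|D(g-\Pi_kg)\|^2\le2\Big(\frac mk\Big)^m\|D^mg\|^2,\qquad \|D\Pi_kg\|\le\sqrt k\,\|g\| .
\end{equation}
If $k\le d$, then $\binom{d+k}{d}\le4^d$, and we take all polynomials of degree at most $k$. From now on let $k>d$. Put
\[
l_0=\big\lceil\log_2\sqrt{k/d}\,\big\rceil,\qquad \kappa_l=2^{l_0-l},\qquad \gamma_l=\mathcal N(0,2^lI_d),\qquad A=24\cdot8^m .
\]
Then $\kappa_l^2d\ge4^{-l}k$ and $\kappa_0\le2\sqrt{k/d}$.

\smallskip\noindent\underline{A Poincar\'e inequality under few constraints:}
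We claim that for each $l\in\{0,\dots,l_0\}$ there are at most $(2eA\kappa_l)^d$ continuous linear functionals on $L^2(\gamma_l)$ such that every scalar $g\in H^1(\gamma_{l_0})$ annihilated by them satisfies
\begin{equation}\label{eq:poincare}
\|g\|^2_{\gamma_l}\le\frac{8^l}{k}\|\nabla g\|^2_{\gamma_l}+\frac6A\|g\|^2_{\gamma_{l+1}}\one_{\{l<l_0\}} .
\end{equation}
For $l=l_0$, require orthogonality in $L^2(\gamma_{l_0})$ to the polynomials of degree at most $d$. These are at most $4^d$ conditions. By \eqref{eq:parseval} and scaling, the Poincar\'e constant is then at most $2^{l_0}/d\le8^{l_0}/k$.

For $l<l_0$ let $\kappa=\kappa_l$. We first argue for the measure $\gamma$. The harmonic oscillator $-\sum_i\partial_i^2+\kappa^2|x|^2$ on $L^2(\R^d)$ has eigenvalues $\kappa(2|\alpha|+d)$, $\alpha\in\mathbb N_0^d$. Require $G=g\sqrt\varphi$ to be orthogonal to the eigenfunctions with $|\alpha|\le A\kappa d$. These are $\binom{d+A\kappa d}{d}\le(2eA\kappa)^d$ conditions. As $\nabla G=(\nabla g-xg/2)\sqrt\varphi$, we obtain
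\[
2A\kappa^2d\,\|g\|^2\le\int\big(|\nabla G|^2+\kappa^2|x|^2G^2\big)\dd x\le2\|\nabla g\|^2+2\kappa^2\int|x|^2g^2\dd\gamma .
\]
Let $\varphi_1$ be the density of $\gamma_1$. If $|x|^2\ge Ad/2$, then $2^{d/2}e^{-|x|^2/8}\le1$, and hence $|x|^2\varphi/\varphi_1\le|x|^2e^{-|x|^2/8}\le3$. Thus $\frac{|x|^2}{Ad}\varphi\le\frac12\varphi+\frac3A\varphi_1$ everywhere. It follows that
\[
\|g\|^2\le\frac{2}{A\kappa^2d}\|\nabla g\|^2+\frac6A\|g\|_{\gamma_1}^2 .
\]
Applying this to $g(2^{l/2}\,\cdot)$ proves \eqref{eq:poincare}.

\smallskip\noindent\underline{Iteration:}
Let $\mathcal X$ be the Sobolev space $H^m(\gamma_{l_0})$. Let $\mathcal X_0$ be the closed subspace of those $g$ whose partial derivatives of order less than $m$ satisfy all the conditions above, for all $l$. Its codimension is at most
\[
md^{m-1}\sum_{l=0}^{l_0}(2eA\kappa_l)^d\le2m\,2^{md}\big(4eA\sqrt{k/d}\big)^d\le\big(C(m)\sqrt{k/d}\big)^d .
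\]
Define quadratic forms
\[
Q_j(g)=\sum_{l=0}^{l_0}2^{-l}\,8^{-(m-j)l}\,\|D^jg\|^2_{\gamma_l},\qquad 0\le j\le m.
\]
For $g\in\mathcal X_0$ and $j<m$, apply \eqref{eq:poincare} to the entries of $D^jg$ and sum over $l$. This gives $Q_j\le k^{-1}Q_{j+1}+\frac{12\cdot8^m}{A}Q_j$, that is, $Q_j\le\frac2kQ_{j+1}$. Consequently
\[
\|g\|^2\le(2/k)^mQ_m(g),\qquad g\in\mathcal X_0,
\]
and $Q_m^{1/2}$ is an equivalent Hilbert norm on $\mathcal X_0$.

\smallskip\noindent\underline{The approximation space:}
By the Riesz representation theorem, each $g\in\mathcal X$ has a unique $Pg\in\mathcal X_0$ such that $g-Pg$ is $Q_m$-orthogonal to $\mathcal X_0$. In particular $Q_m(Pg)\le Q_m(g)$. The linear map $g\mapsto g-Pg$ vanishes on $\mathcal X_0$, so its range has dimension at most the codimension of $\mathcal X_0$. Let $E_k$ be the image of this range under $\Pi_k$.

For vector-valued $g$, apply $P$ to each component and put $g^\circ=\Pi_k(g-Pg)$. Summing over the components,
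\[
\|Pg\|^2\le\Big(\frac2k\Big)^m\sum_{l=0}^{l_0}2^{-l}\|D^mg\|^2_{\gamma_l}\le2\Big(\frac2k\Big)^m\|D^mg\|_\infty^2 .
\]
Since $g-g^\circ=(g-\Pi_kg)+\Pi_kPg$, the assertion follows from \eqref{eq:hermite}.
\end{proof}

\noindent\textit{Preparation for the proof of Theorem~\ref{thm:oracle}.}
The following lemma is proved in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:relu}
Let $k\ge1$, $M=\binom{d+k}{d}$, $\epsilon\in(0,1)$ and $|\alpha|\le k$. There is a bounded ReLU network $\tilde H_\alpha\colon\R\times\R^d\to\R$ with four hidden layers that vanishes for $\theta\notin I$ and satisfies
\[
\|\tilde H_\alpha-H_\alpha\|_I+\|D(\tilde H_\alpha-H_\alpha)\|_I\le\epsilon.
\]
It has at most $(M/\epsilon)^C$ nonzero parameters, where $C$ is an absolute constant.
\end{lemma}

We also use the matrix Chernoff bound \cite[Theorem 1.1]{tropp}. If $S_1,\dots,S_n$ are independent $N\times N$ matrices with $0\preceq S_i\preceq\Lambda I_N$ and $\E S_i\succeq cI_N$, then $\frac1n\sum_iS_i\succeq\frac c2I_N$ with probability at least $1-N\exp(-cn/(8\Lambda))$.

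\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Write $\nu=\nu_I$, and denote the two terms on the right of \eqref{eq:oracle} by $\mathsf B$ and $\mathsf V$. Note that $1/n\le\mathsf V$.

\smallskip\noindent\underline{Approximation:}
Apply Lemma~\ref{lem:relu} with $\epsilon=1/(2n\sqrt M)$. For $g=\sum_{|\alpha|\le k}g_\alpha H_\alpha$ put $\tilde g=\sum_\alpha g_\alpha\tilde H_\alpha$. By the Cauchy--Schwarz inequality,
\[
\|\tilde g-g\|_I+\|D(\tilde g-g)\|_I\le\frac{\|g\|}{2n}.
\]
Let $\tilde E=\{\tilde g:g\in E_k\}$. By \eqref{eq:hermite}, its elements satisfy the inverse inequality
\begin{equation}\label{eq:inverse}
\|D\tilde g\|_I\le\big(\sqrt k+\tfrac12\big)\|g\|\le3\sqrt k\,\|\tilde g\|_I .
\end{equation}
For $\theta\in I$ let $\zeta=b_\theta-b_{\theta_I}$. By Lemma~\ref{lem:regularity}, $\|\zeta\|\lesssim n^{-6}$ and $\|D^2\zeta\|\lesssim\tm^{-2}\lesssim n^4$. Using \eqref{eq:parseval} and $j\le1+\sqrt{j(j-1)}$, we get
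\[
\|D\zeta\|^2\le\|\zeta\|^2+\|\zeta\|\,\|D^2\zeta\|\lesssim n^{-2}.
\]
Now apply Proposition~\ref{prop:width} to $b_{\theta_I}$ with $m\in\{\beta,r\}$, and use Lemma~\ref{lem:regularity}(ii). We obtain $g_1\in\tilde E^d$ with
\begin{equation}\label{eq:g1}
\|g_1-b\|_I+k^{-1/2}\|D(g_1-b)\|_I\lesssim\mathsf B+1/n .
\end{equation}

\smallskip\noindent\underline{Removing features that the data cannot see:}
Let $e_1,\dots,e_N$ be an orthonormal basis of $\tilde E$ in $L^2(\nu\otimes\gamma)$, so that $N\le N_k\le n^2$. The function $\sum_je_j^2$ does not depend on the basis. Put
\[
\Lambda=\frac{e^{-2L}n}{192\log n},\qquad \mathcal A=\Big\{(\theta,u):\sum_je_j(\theta,u)^2>\Lambda\Big\}.
\]
By Markov's inequality, $(\nu\otimes\gamma)(\mathcal A)\le N/\Lambda$. Choose the basis so that it diagonalizes the form $g\mapsto\|g\one_{\mathcal A}\|_I^2$, with eigenvalues $\lambda_j$. Let $\Phi$ be the vector of those $e_j$ with $\lambda_j\le1/2$, and let $\mathcal G_I$ consist of all functions $A\Phi$, where $A$ is a matrix with $d$ rows. Since $M\le n^2$ and $d\le n$, this is a linear network class of size at most $n^C$.

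Write $g_1=\sum_jc_je_j$ with $c_j\in\R^d$, and let $g_2\in\mathcal G_I$ be the part of this sum with $\lambda_j\le1/2$. On $I$ we have $|b|\lesssim\omega_{\theta_I}$ by Lemma~\ref{lem:regularity}(ii). Hence
\begin{equation}\label{eq:g2}
\|g_1-g_2\|_I^2\le2\sum_j\lambda_j|c_j|^2=2\|g_1\one_{\mathcal A}\|_I^2\lesssim\|g_1-b\|_I^2+\omega_{\theta_I}^2\frac N\Lambda\lesssim\mathsf B^2+\mathsf V^2 .
\end{equation}

\smallskip\noindent\underline{The empirical Gram matrix:}
The matrices
\[
S_i=\int\E_Z\big[(\one_{\mathcal A^c}\Phi\Phi^\top)(\theta,U^i_\theta)\big]\,\nu(\mathrm d\theta)
\]
are independent, with eigenvalues in $[0,\Lambda]$. By Lemma~\ref{lem:regularity}(i) and the choice of $\Phi$, the eigenvalues of $\E S_i$ are at least $e^{-2L}/2$. Let $\Omega_I$ be the event that the eigenvalues of $\frac1n\sum_iS_i$ are at least $e^{-2L}/4$. The matrix Chernoff bound gives $\PP(\Omega_I^c)\le Nn^{-12}\le n^{-10}$.

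For functions of $(i,\theta,Z)$ let $\langle\cdot,\cdot\rangle_n=\frac1n\sum_i\int\E_Z\langle\cdot,\cdot\rangle\dd\nu$, with seminorm $\|\cdot\|_n$. Here vector fields are evaluated at $(\theta,U^i_\theta)$, and $V$ stands for $V^i_\theta$. On $\Omega_I$ we have
\begin{equation}\label{eq:gram}
|A|=\|A\Phi\|_I\le2e^L\|A\Phi\|_n\qquad\text{for all }A.
\end{equation}

\smallskip\noindent\underline{Least squares:}
By \eqref{eq:losstheta}, $\hat g$ minimizes $\|g-V\|_n$ over $\mathcal G_I$. Write $\hat g-g_2=A\Phi$. The normal equations give
\[
\|A\Phi\|_n^2=\langle V-b,A\Phi\rangle_n+\langle b-g_2,A\Phi\rangle_n\le|A|\,\Big|\frac1n\sum_i\Xi_i\Big|+\|b-g_2\|_n\|A\Phi\|_n,
\]
where $\Xi_i=\int\E_Z[(V^i_\theta-b_\theta(U^i_\theta))\Phi(\theta,U^i_\theta)^\top]\,\nu(\mathrm d\theta)$. By \eqref{eq:gram}, on $\Omega_I$ this implies
\[
\|\hat g-g_2\|_I\lesssim\Big|\frac1n\sum_i\Xi_i\Big|+\|b-g_2\|_n .
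\]
The $\Xi_i$ are i.i.d., and they are centered because $b_\theta(U_\theta)=\E[V_\theta|U_\theta]$. By Jensen's inequality and Lemma~\ref{lem:regularity}(i),
\[
\E|\Xi_1|^2\le\int\E\big[|V_\theta|^2|\Phi(\theta,U_\theta)|^2\big]\,\nu(\mathrm d\theta)\le e^{2L}dN,
\qquad \E\|b-g_2\|_n^2\le e^{2L}\|b-g_2\|_I^2 .
\]
Together with \eqref{eq:g1} and \eqref{eq:g2}, this gives $\E[\one_{\Omega_I}\|\hat g-g_1\|_I^2]^{1/2}\lesssim\mathsf B+\mathsf V$. The components of $\hat g-g_1$ lie in $\tilde E$, so by \eqref{eq:inverse} the same bound holds for $k^{-1/2}D(\hat g-g_1)$. A last application of \eqref{eq:g1} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=10\beta+20$, let $C_1=C_1(r)$ be as in Proposition~\ref{prop:width}, and put $K=8\sqrt r\,C_1$. Note that $\varepsilon_{n,d}\ge(nd)^{-1/2}$. So the term $\sm\sqrt d=1/(n\sqrt d)$ in Theorem~\ref{thm:stability} is smaller than both asserted rates.

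\smallskip\noindent\underline{Choice of the degrees:}
For a scale $h\in(0,1]$ to be chosen below, put
\[
s_I=\max(1,\theta_I/h),\qquad k_I=r\big\lceil h^{-2}s_I^{-9/5}\big\rceil .
\]
Since $hs_I\le\pi/2$, we have
\begin{equation}\label{eq:ks}
s_I^{1/10}\le hs_I\sqrt{k_I}\le2\sqrt r\,s_I^{1/10}.
\end{equation}
We let $\mathcal G$ be the sum of the classes $\mathcal G_I$, with $k=k_I$, over a set of \emph{active} intervals. These classes have disjoint time supports, so the minimization of \eqref{eq:losstheta} splits over the intervals. The conditions $d\le n$ and $\binom{d+k_I}{d}\le n^2$ are checked below. Given them, $\mathcal G$ has size at most $n^C$, and the event $\Omega=\bigcap_I\Omega_I$ satisfies $\PP(\Omega^c)\le2n^{-3}$. Both distances are bounded by a constant by Theorem~\ref{thm:stability}. So $\Omega^c$ contributes at most a multiple of $n^{-3/2}\le(nd)^{-1/2}$ to the risks.

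Let $\mathsf B_I$ and $\mathsf V_I$ be the two terms on the right of \eqref{eq:oracle}. We will show that
\begin{equation}\label{eq:goal}
\mathsf B_I+\mathsf V_I\lesssim\omega_h^\beta\,s_I^{-5/4}\qquad\text{for all active }I.
\end{equation}
By Theorem~\ref{thm:oracle} and \eqref{eq:ks}, this implies
\[
\mathcal E_I:=\E\Big[\one_\Omega\big(\|\hat g-b\|_I+hs_I\|D(\hat g-b)\|_I\big)^2\Big]^{1/2}\lesssim\omega_h^\beta\,s_I^{-23/20},
\]
and therefore
\begin{equation}\label{eq:sum}
\sum_{I\text{ active}}|I|\,\mathcal E_I\lesssim\omega_h^\beta\int_0^\infty\max(1,\theta/h)^{-23/20}\dd\theta\lesssim h\,\omega_h^\beta .
\end{equation}
On $I$ we have $\theta\le2hs_I$, and Lebesgue measure is at most $2|I|\nu_I$. By Minkowski's inequality, \eqref{eq:sum} thus bounds, up to a constant, the root mean square contribution of the active intervals to \eqref{eq:stabW} on $\Omega$.

One part of \eqref{eq:goal} does not depend on the choice of $h$. If $\theta_I>h$, then $\theta_I=hs_I$ and $\omega_{\theta_I}\le s_I\omega_h$. Taking $m=r$ and using \eqref{eq:ks},
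\begin{equation}\label{eq:biaslarge}
\mathsf B_I\le\omega_h^\beta\,s_I^{\beta-r/10}=\omega_h^\beta\,s_I^{-2}.
\end{equation}

\smallskip\noindent\underline{Case $n\ge K^{2\beta+d}$:}
Put $\delta=Kn^{-1/(2\beta+d)}\le1$ and $h=\delta/\sqrt d$, so that $\omega_h=\delta$. All intervals are active. Clearly $d\le n$. By \eqref{eq:ks}, $k_I\le4rd/\delta^2$, so
\[
\binom{d+k_I}{d}\le\big(e(1+4r)\delta^{-2}\big)^d\le(K/\delta)^{2d}\le n^2 .
\]
If $\theta_I\le h$, the choice $m=\beta$ gives $\mathsf B_I\le(d/k_I)^{\beta/2}\le\delta^\beta$. In view of \eqref{eq:biaslarge}, it remains to bound $\mathsf V_I$.

Write $s=s_I$. By \eqref{eq:ks}, $N_{k_I}\le\big(\frac K4\max(1,\delta^{-1}s^{-9/10})\big)^d$. Moreover $1/n=(\delta/K)^{2\beta+d}$. Since $\delta s\le2\sqrt d$, we have $\max(\delta,s^{-9/10})\le\min(1,2\sqrt d\,s^{-9/10})$. Using $d\ge3$, we obtain
\begin{equation}\label{eq:variance}
\sqrt{\frac{N_{k_I}}{n}}\le\delta^\beta\,2^{-d}\max(\delta,s^{-9/10})^{d/2}\le\delta^\beta\,2^{-d}(2\sqrt d)^{3/2}s^{-27/20}.
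\end{equation}
Next, $\omega_{\theta_I}\le(\delta s)^{1/10}$ and $\log n=(2\beta+d)\log(K/\delta)\lesssim d\,\delta^{-1/5}$. Hence
\[
\sqrt d+\omega_{\theta_I}\sqrt{\log n}\lesssim\sqrt d\,s^{1/10}.
\]
The factor $2^{-d}$ absorbs the powers of $d$, so $\mathsf V_I\lesssim\delta^\beta s^{-5/4}$. This proves \eqref{eq:goal}. By \eqref{eq:sum}, the $\W_2$-risk is at most a multiple of
\[
h\delta^\beta=K^{\beta+1}d^{-1/2}n^{-\frac{\beta+1}{2\beta+d}}\le K^{\beta+1}\varepsilon_{n,d}.
\]
The last inequality also holds if $\log n\le d$, because then $\varepsilon_{n,d}\ge d^{-1/2}$.

On $I$ we have $\omega_\theta/\theta=\min(1/\theta,\sqrt d)\le1/(hs_I)$. So by \eqref{eq:stabH} and \eqref{eq:sum}, the Hellinger risk is at most a multiple of $\sum_I|I|\,\mathcal E_I/(hs_I)\lesssim\delta^\beta$, as claimed.

\smallskip\noindent\underline{Case $n<K^{2\beta+d}$:}
Now $n^{-1/(2\beta+d)}>1/K$, so the Hellinger bound is trivial. Put
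\[
\ell=\min(\log n,d),\qquad x=\frac{\ell}{\log(ed/\ell)},\qquad k_0=\lfloor x/32\rfloor .
\]
In both lines of \eqref{eq:rate} we then have $\varepsilon_{n,d}\gtrsim\min(1,x^{-1/2})$. If $k_0<2r$, it follows that $\varepsilon_{n,d}\gtrsim1$, and $\mathcal G=\{0\}$ suffices by Theorem~\ref{thm:stability}.

Otherwise put $h=\sqrt{2r/k_0}\in[d^{-1/2},1]$, so that $\omega_h=1$ and $k_I\le k_0\le d$. The active intervals are those with $\theta_I>h$. The map $y\mapsto y\log(2ed/y)$ is increasing on $(0,d]$, and $x\le\ell$. Hence
\[
\log\binom{d+k_0}{d}\le k_0\log\frac{2ed}{k_0}\le\frac{x}{32}\Big(\log64+2\log\frac{ed}{\ell}\Big)\le\frac\ell4 .
\]
So $d$, $N_{k_I}$ and $\binom{d+k_I}{d}$ are all at most $n^{1/4}$. Since $s_I\le2\sqrt d$, we get
\[
\mathsf V_I\le n^{-3/8}\big(n^{1/8}+\sqrt{\log n}\big)\lesssim n^{-1/4}\le1/d\lesssim s_I^{-2}.
\]
Together with \eqref{eq:biaslarge} this proves \eqref{eq:goal}. The inactive intervals lie in $[0,2h]$. There $\hat g=0$, and the integrand in \eqref{eq:stabW} is bounded by a constant by Lemma~\ref{lem:regularity}(ii). So the $\W_2$-risk is at most a multiple of $h$, and $h\lesssim\min(1,x^{-1/2})\lesssim\varepsilon_{n,d}$.
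\end{proof}

\begin{remark}\label{rem:dtwo}
The condition $d\ge3$ was used only in \eqref{eq:variance}. For $d=2$ and $\eta\in(0,1/10]$, take $r=\lceil(\beta+2)/\eta\rceil$ and $k_I=r\lceil h^{-2}s_I^{-2+2\eta}\rceil$. With $\eta$ in place of $1/10$, the same computation gives $\mathcal E_I\le C\delta^\beta s_I^{-1+3\eta}$. The $\W_2$-risk is then at most $Cn^{-1/2+\eta}$, with $C=C(\beta,L,\eta)$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:highprob}]
Call a result good if it is within $2C_*\varepsilon_{n',d}$ of $\PP^*$. By Markov's inequality, each is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability at least $1-e^{-J/8}\ge1-1/n$. On that event the selected ball has radius at most $4C_*\varepsilon_{n',d}$ and contains a good result.
\end{proof}

\noindent\textit{Preparation for the proof of Theorem~\ref{thm:lower}.}
The usual construction from disjoint bumps on a grid loses factors that depend on $d$. We use random perturbations with overlapping supports instead, together with the following lemma, which is proved in Appendix~\ref{sec:appendix}.

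\begin{lemma}\label{lem:fano}
There are absolute constants $C_0\ge1$ and $c_0>0$ with the following property. Let $G_\xi\colon\R^d\to[-1,1]$ be smooth functions, indexed by the points $\xi$ of a Euclidean space, such that
\[
G_{-\xi}=-G_\xi,\qquad \|\nabla G_\xi\|_\infty\le\frac1h,\qquad \|G_\xi-G_{\xi'}\|\le\frac{|\xi-\xi'|}{\sqrt N},\qquad \E\|G_\xi\|^2\ge\frac1{200},
\]
where the expectation is over a standard Gaussian $\xi$. Let $\epsilon\in(0,1/4]$ and $p_\xi=(1+\epsilon\bar G_\xi)\varphi$, where $\bar G_\xi=G_\xi-\int G_\xi\dd\gamma$. If $N\ge C_0(1+n\epsilon^2)$, then over the family $(p_\xi)$ every estimator has maximal risk at least $c_0\epsilon h$ in $\W_1$ and at least $c_0\epsilon$ in total variation.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We give two constructions.

\smallskip\noindent\underline{Overlapping bumps:}
Let
\[
\Psi(x)=\sum_{i=1}^d\Big(\sqrt{1+x_i^2}-1\Big),\qquad \phi=\frac{1}{1+e^{\Psi-2d}},\qquad \mathsf v=\vol\{\Psi\le2d\}.
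\]
Each derivative of the logistic function is bounded in absolute value by a multiple of the function itself. Each partial derivative of $\Psi$ of positive order is bounded by a constant. Hence $|\partial^\alpha\phi|\lesssim\phi$ for $|\alpha|\le\beta$.

As $\Psi$ is convex with $\Psi(0)=0$, we have $\vol\{\Psi\le2d+y\}\le(1+\frac{y}{2d})^d\,\mathsf v\le e^{y/2}\mathsf v$ for $y\geq0$. Therefore
\[
\int\phi\le\int_0^\infty e^{-y}\vol\{\Psi\le2d+y\}\dd y\le2\mathsf v,\qquad \int\phi^2\ge\frac{\mathsf v}4,\qquad
\mathsf v\le\vol\Big\{\sum_i|x_i|\le3d\Big\}\le(6e)^d .
\]
For $\delta\in(0,1]$ and points $z_j\in\R^d$ put $\phi_j=\phi((\cdot-z_j)/\delta)$ and $\chi_j=\phi_j/(1+\sum_l\phi_l)$. First let $(z_j)$ be a Poisson process of intensity $1/(\mathsf v\delta^d)$. Then $\E\sum_l\phi_l(x)\le2$ for every $x$. The Mecke equation \cite[Theorem 4.1]{lastpenrose} and Jensen's inequality give
\[
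\E\sum_j\chi_j(x)^2\ge\frac{\int\phi^2}{\mathsf v}\;\E\Big[\Big(2+\sum_l\phi_l(x)\Big)^{-2}\Big]\ge\frac1{64}.
\]
Deleting points increases the remaining $\chi_j$. So there is a finite configuration with $\sum_j\|\chi_j\|^2\ge1/65$. Fix one and define
\[
G_\xi=\sum_j\sin(\xi_j)\,\chi_j .
\]
Then $|G_\xi|\le1$ and $\E\|G_\xi\|^2\ge(1-e^{-2})/130\ge1/200$. Since $\sum_j\chi_j\le1$, we have $|G_\xi-G_{\xi'}|^2\le\sum_j|\xi_j-\xi'_j|^2\chi_j$. Moreover $\int\chi_j\dd\gamma\le2\mathsf v\delta^d(2\pi)^{-d/2}\le2(7\delta)^d$. So we may take $N=\frac12(7\delta)^{-d}$ in Lemma~\ref{lem:fano}.

The partial derivatives of order $m\le\beta$ of $\sum_j\sin(\xi_j)\phi_j$ and of $1+\sum_l\phi_l$ are bounded by a multiple of $\delta^{-m}(1+\sum_l\phi_l)$. By the quotient rule, $\|\partial^\alpha G_\xi\|_\infty\lesssim\delta^{-|\alpha|}$ for $|\alpha|\le\beta$. In particular $\|\nabla G_\xi\|_\infty\lesssim\sqrt d/\delta$. If $\epsilon=c\delta^\beta$ with $c=c(\beta,L)\le1/4$ small, then $a=-\log(1+\epsilon\bar G_\xi)$ satisfies $\|a\|_{C^\beta}\le L$, so $p_\xi\in\mathcal P_d^\circ$.

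Choose $\delta=n^{-1/(2\beta+d)}/(28C_0)$. Then $N\ge2C_0n^{d/(2\beta+d)}\ge C_0(1+n\epsilon^2)$. For all $n\ge2$ and $d\ge1$, Lemma~\ref{lem:fano} gives lower bounds on $\mathcal P_d^\circ$ of order
\[
d^{-1/2}n^{-\frac{\beta+1}{2\beta+d}}\ \text{ in }\W_1\qquad\text{and}\qquad n^{-\frac{\beta}{2\beta+d}}\ \text{ in total variation}.
\]
This proves the total variation bound, and the Wasserstein bound for $\log n>d$.

From now on let $\ell=\log n\le d$. Carry out the construction in the first $\lceil\ell\rceil$ coordinates, and regard $G_\xi$ as a function on $\R^d$. This gives a $\W_1$ lower bound of order $\ell^{-1/2}$ on $\mathcal P_d^\circ$. That bound is at least a multiple of $\varepsilon_{n,d}$ whenever $d/\ell$ is bounded by an absolute constant. So in the rest of the proof we may assume that $d/\ell$, and hence $d$, exceeds a large absolute constant.

\smallskip\noindent\underline{Random homogeneous polynomials:}
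Let $k\ge2$ be even, $d'\ge3$ and $\tau^2=1/(100k)$. For $\xi\in(\R^{d'})^{\otimes k}$ and $y\in\R^{d'}$ put
\[
F_\xi(y)=\big\langle\xi,(y/|y|)^{\otimes k}\big\rangle,\qquad G_\xi(y)=\E\sin F_\xi\big(\sqrt{1-\tau^2}\,y+\tau Z\big),
\]
with $F_\xi(0)=0$. For Gaussian $\xi$, $F_\xi$ is the spherical $k$-spin field of statistical physics. By \eqref{eq:smoothing},
\begin{equation}\label{eq:spinderiv}
\|D^mG_\xi\|_\infty\lesssim k^{m/2}.
\end{equation}
Let $\Theta,\Theta'$ be independent and uniform on the unit sphere, and let $\Sigma$ be the second moment matrix of the vector $\Theta^{\otimes k}$. Then
\[
|\Sigma|^2=\E\langle\Theta,\Theta'\rangle^{2k}=\frac{1\cdot3\cdots(2k-1)}{d'(d'+2)\cdots(d'+2k-2)}\le\Big(\frac k{d'}\Big)^k .
\]
Since $\|G_\xi-G_{\xi'}\|^2\le\|F_{\xi-\xi'}\|^2\le|\Sigma|\,|\xi-\xi'|^2$, we may take $N=(d'/k)^{k/2}$.

To bound $\E\|G_\xi\|^2$, let $X$ be standard Gaussian and $X'=\varrho X+\sqrt{1-\varrho^2}\,Z$ with $\varrho=1-\tau^2$. Let $\mathsf c$ be the cosine of the angle between $X$ and $X'$. We have $\|G_\xi\|^2=\E[\sin F_\xi(X)\sin F_\xi(X')\mid\xi]$. Given $X$ and $X'$, the variables $F_\xi(X)$ and $F_\xi(X')$ are standard normal with correlation $\mathsf c^k\ge0$. Therefore
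\[
\E\|G_\xi\|^2=e^{-1}\,\E\sinh(\mathsf c^k)\ge e^{-1}\big(1-k\,\E(1-\mathsf c)\big).
\]
The inequality $\big|y/|y|-y'/|y'|\big|\le2|y-y'|/|y|$, with $y=\varrho X$ and $y'=X'$, gives
\[
\E(1-\mathsf c)\le2(\varrho^{-2}-1)\,\E\frac{|Z|^2}{|X|^2}=2(\varrho^{-2}-1)\frac{d'}{d'-2}\le18\tau^2 .
\]
Thus $\E\|G_\xi\|^2\ge1/4$.

Choose an absolute constant $C_2$ with $C_0(1+n)\le n^{C_2}$ for all $n\ge2$. Let $k$ be the smallest even integer that is at least $8C_2\ell/\log(ed/\ell)$. Then $k^{-1/2}\gtrsim\varepsilon_{n,d}$, and $k\le C_3\ell$ for an absolute constant $C_3$. If
\begin{equation}\label{eq:dprime}
d'/k\ge(ed/\ell)^{1/4},
\end{equation}
then $d'\geq3$ and $N\ge n^{C_2}$. In that case Lemma~\ref{lem:fano}, with a small constant $\epsilon=\epsilon(\beta,L)$, gives a $\W_1$ lower bound of order $k^{-1/2}$.

For $\mathcal P_d$ take $d'=d$. Condition \eqref{eq:dprime} holds because $d/\ell$ is large. In particular $k\le d$, so \eqref{eq:spinderiv} and \eqref{eq:faa} show that $p_\xi\in\mathcal P_d$ for small $\epsilon$.

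For $\mathcal P_d^\circ$ and $\ell\le d^{1/3}$ take $d'=\lfloor d/k\rfloor$. As $d$ is large, $d'/k\ge d^{1/3}/(2C_3^2)\ge(4d)^{1/4}$, so \eqref{eq:dprime} holds. Let $O\in\R^{d'\times d}$ have as its rows $k^{-1/2}$ times the indicator vectors of $d'$ disjoint blocks of $k$ coordinates. These rows are orthonormal, so the functions $G_\xi(O\,\cdot)$ on $\R^d$ satisfy the hypotheses of Lemma~\ref{lem:fano} with the same constants. Each of their partial derivatives of order $m\geq1$ is zero or equals $k^{-m/2}$ times an entry of $D^mG_\xi$. By \eqref{eq:spinderiv} these are bounded by constants. Hence $p_\xi\in\mathcal P_d^\circ$ for small $\epsilon$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{abv} M.~S. Albergo, N.~M. Boffi and E.~Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797, 2023.

\bibitem{albergo} M.~S. Albergo and E.~Vanden-Eijnden. Building normalizing flows with stochastic interpolants. \emph{ICLR}, 2023.

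\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{cks} S.~Chen, V.~Kontonis and K.~Shah. Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893, 2024.

\bibitem{cdl} A.~Cohen, M.~A. Davenport and D.~Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13:819--834, 2013.

\bibitem{colelu} F.~Cole and Y.~Lu. Score-based generative models break the curse of dimensionality in learning a family of sub-Gaussian distributions. \emph{ICLR}, 2024.

\bibitem{fukumizu} K.~Fukumizu, T.~Suzuki, N.~Isobe, K.~Oko and M.~Koyama. Flow matching achieves almost minimax optimal convergence. arXiv:2405.20879, 2024.

\bibitem{gao} Y.~Gao, J.~Huang, Y.~Jiao and S.~Zheng. Gaussian-channel regularity and distribution learning with flow matching. arXiv:2404.00551, revised version.

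\bibitem{gaojiao} Y.~Gao and Y.~Jiao. Optimal rates for distribution learning with flow matching on compact domains. arXiv:2612.24225, 2026.

\bibitem{gkl} K.~Gatmiry, J.~Kelner and H.~Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.

\bibitem{hsusabato} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.} 17(18):1--40, 2016.

\bibitem{hhl} D.~Z. Huang, J.~Huang and Z.~Lin. Convergence analysis of probability flow ODE for score-based generative models. arXiv:2404.09730, 2024.

\bibitem{karras} T.~Karras, M.~Aittala, T.~Aila and S.~Laine. Elucidating the design space of diffusion-based generative models. \emph{NeurIPS}, 2022.

\bibitem{kos} A.~R. Klivans, R.~O'Donnell and R.~A. Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.

\bibitem{kunkel} L.~Kunkel. Distribution estimation via Flow Matching with Lipschitz guarantees. arXiv:2509.02337, 2025.

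\bibitem{kunkeltrabs} L.~Kunkel and M.~Trabs. On the minimax optimality of Flow Matching through the connection to kernel density estimation. arXiv:2504.13336, 2025.

\bibitem{lastpenrose} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{easier} \emph{Learning a distribution can be exponentially easier than learning its score}. Preprint, arXiv:2612.27425, 2026.

\bibitem{lipman} Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel and M.~Le. Flow matching for generative modeling. \emph{ICLR}, 2023.

\bibitem{liu} X.~Liu, C.~Gong and Q.~Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. \emph{ICLR}, 2023.

\bibitem{mcdonald} D.~J. McDonald. Minimax density estimation for growing dimension. \emph{AISTATS}, PMLR 54:194--203, 2017.

\bibitem{nwb} J.~Niles-Weed and Q.~Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.} 50(3):1519--1540, 2022.

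\bibitem{oko} K.~Oko, S.~Akiyama and T.~Suzuki. Diffusion models are minimax optimal distribution estimators. \emph{ICML}, 2023.

\bibitem{peyre} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24(4):1489--1501, 2018.

\bibitem{schwabzech} C.~Schwab and J.~Zech. Deep learning in high dimension: neural network expression rates for analytic functions in $L^2(\R^d,\gamma_d)$. \emph{SIAM/ASA J. Uncertain. Quantif.} 11(1):199--234, 2023.

\bibitem{sal} A.~St\'ephanovitch, E.~Aamari and C.~Levrard. Generalization bounds for score-based generative models: a synthetic proof. arXiv:2507.04794, 2025.

\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12:389--434, 2012.

\bibitem{tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

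\end{thebibliography}

\appendix
\section{Proofs of the helper results of Section~\ref{sec:proofs}}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:relu}]
In this proof $C$ denotes absolute constants, and the error of an approximation is measured by $\|\cdot\|+\|D\,\cdot\|$. Let $\mathcal S=\{i:\alpha_i>0\}$ and $q=\#\mathcal S\le\min(k,d)$. Then $2^q\le M$ and $k\le M$. Let $\tau\in(0,1/M]$ be a parameter. If $q=0$, we apply the last step below to the constant function $1$.

\smallskip\noindent\underline{First layer:}
For an integer $R\geq1$ and $1\le m\le k$, let $P_m$ be the piecewise linear interpolant of the univariate polynomial $H_m$ on the grid of mesh $1/R$ in $[-R,R]$, extended by constants. On each grid cell the Gaussian density varies by a factor of at most $e$. So the usual interpolation estimate bounds the error on $[-R,R]$ by $C\|H_m''\|/R\le Ck/R$.

On $(R,\infty)$, the function $\zeta=H_m-P_m$ vanishes at $R$ and satisfies
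\[
\|\zeta'\one_{(R,\infty)}\|\le\frac{\|xH_m'\|}{R}=\frac{\sqrt{m(2m-1)}}{R}.
\]
Moreover $R\int_R^\infty\zeta^2\varphi\le\int_R^\infty x\zeta^2\varphi=2\int_R^\infty\zeta\zeta'\varphi$, which gives $\|\zeta\one_{(R,\infty)}\|\le\frac2R\|\zeta'\one_{(R,\infty)}\|$. The same holds on $(-\infty,-R)$.

With $R=\lceil Ck/\tau\rceil$, each $P_m$ therefore has error at most $\tau$. In particular $\|P_m\|\le2$ and $\|P_m'\|\le2\sqrt k$. Norms of products of functions of different coordinates factorize. A telescoping sum thus shows that $\prod_{i\in\mathcal S}P_{\alpha_i}(u_i)$ approximates $H_\alpha$ with error at most $M^C\tau$.

\smallskip\noindent\underline{Second and third layer:}
We multiply by means of logarithms. Since $y=(1+y_+)-(1+(-y)_+)$,
\[
\prod_{i\in\mathcal S}P_{\alpha_i}(u_i)=\sum_{s\in\{\pm1\}^{\mathcal S}}\Big(\prod_{i\in\mathcal S}s_i\Big)F_s(u),\qquad
F_s(u)=\prod_{i\in\mathcal S}\big(1+(s_iP_{\alpha_i}(u_i))_+\big).
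\]
Here $\|F_s\|+\|\nabla F_s\|\le3^q(1+q\sqrt k)\le M^C$. From $\sqrt{m!}\,H_m(x)=\E(x+\mathrm iZ)^m$ we get $|P_m|\le(R+k)^k$, so $\log(1+|P_m|)\le\Gamma:=k\log(1+R+k)$.

Let $\operatorname{Log}$ be the piecewise linear interpolant of $y\mapsto\log(1+y)$ at the points $e^{j\tau}-1$, $0\le j\le\Gamma/\tau+2$, extended by zero for $y\le0$. Let $\operatorname{Exp}$ be the piecewise linear interpolant of $\exp$ at the points $j\tau$, $-1\le j\le q\Gamma/\tau+2$. Each is a ReLU network with one hidden layer. On the relevant ranges, $\operatorname{Log}$ has absolute error at most $\tau$, while $\operatorname{Log}'$, $\operatorname{Exp}$ and $\operatorname{Exp}'$ are correct up to a factor in $[e^{-\tau},e^\tau]$. Hence the function
\[
\tilde F_s(u)=\operatorname{Exp}\Big(\sum_{i\in\mathcal S}\operatorname{Log}\big(s_iP_{\alpha_i}(u_i)\big)\Big)
\]
and its first partial derivatives agree almost everywhere with those of $F_s$, up to factors in $[e^{-(q+2)\tau},e^{(q+2)\tau}]$. So $G=\sum_s(\prod_is_i)\tilde F_s$ is a bounded network with three hidden layers that approximates $H_\alpha$ with error at most $M^C\tau$. Choose $\tau=\epsilon/(2M^C)$. All numbers of knots are then polynomial in $M/\epsilon$.

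\smallskip\noindent\underline{Fourth layer:}
Let $\chi(\theta)$ be a trapezoid function supported in $I$ with height $\|G\|_\infty$. It is computed in the first layer and passed on. Put
\[
\tilde H_\alpha(\theta,u)=\big(G(u)+\chi(\theta)\big)_+-\big(G(u)-\chi(\theta)\big)_+-\chi(\theta)_+ .
\]
This is $G(u)$ truncated to $[-\chi(\theta),\chi(\theta)]$. It vanishes for $\theta\notin I$ and equals $G$ on the plateau of $\chi$. Everywhere, it and its spatial gradient are dominated by $|G|$ and $|\nabla G|$. Since $\nu_I$ has a density, sufficiently short ramps make the additional error smaller than $\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fano}]
We use two standard facts about a $\lambda$-Lipschitz function $F$ of a standard Gaussian vector \cite[Theorems 3.20 and 5.6]{blm}: $\operatorname{Var}F\le\lambda^2$, and $\PP(F\le\E F-y)\le e^{-y^2/(2\lambda^2)}$ for $y>0$.

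The map $\xi\mapsto\int G_\xi\dd\gamma$ is odd and $N^{-1/2}$-Lipschitz, so its second moment is at most $1/N$. For $C_0\ge400$ it follows that $\E\|\bar G_\xi\|^2\ge1/400$. For independent Gaussian $\xi,\xi'$ put $\mathsf D=\|\bar G_\xi-\bar G_{\xi'}\|\le2$. By oddness, $\E\mathsf D^2=2\,\E\|\bar G_\xi\|^2\ge1/200$, and hence $\E\mathsf D\ge1/400$. Since $\mathsf D$ is $\sqrt{2/N}$-Lipschitz in $(\xi,\xi')$,
\[
\PP(\mathsf D\le1/800)\le e^{-cN}
\]
for an absolute constant $c>0$. By a union bound over pairs, there are $J=\lfloor e^{cN/2}\rfloor$ indices such that $\mathsf D>1/800$ for any two of them.

The function $\bar G_\xi-\bar G_{\xi'}$ is $(2/h)$-Lipschitz and bounded by $4$, and its integral against $p_\xi-p_{\xi'}$ equals $\epsilon\mathsf D^2$. Moreover $p_{\xi'}\ge\varphi/2$. Therefore
\[
\W_1(p_\xi,p_{\xi'})\ge\frac{\epsilon h\mathsf D^2}{2},\qquad
\operatorname{TV}(p_\xi,p_{\xi'})\ge\frac{\epsilon\mathsf D^2}{8},\qquad
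\operatorname{KL}(p_\xi\,\|\,p_{\xi'})\le\int\frac{(p_\xi-p_{\xi'})^2}{p_{\xi'}}\le8\epsilon^2 .
\]
By Fano's inequality \cite[Section 2.7]{tsybakov}, every test between these $J$ distributions has maximal error probability at least $1-(8n\epsilon^2+\log2)/\log J$. This is at least $1/2$ if $C_0$ is large. Given an estimator, apply this to the test that selects the nearest of the $J$ distributions. In either metric, the maximal risk is then at least a quarter of the minimal separation.
\end{proof}

\end{document}
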